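# Candidate Lists for Byzantine-robust Histogram Estimation from Shuffled LDP Messages

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A poisoned batch of shuffled messages can be explained by many different histograms. The defense MDR* of Wang et al. builds $\kappa$ candidate histograms before merging them into one. We ask how accurate the best of $\kappa$ candidates can be. We consider $N$ users who each send one message through a common $\epsilon$-locally private randomizer on $d$ bins, and who are Byzantine independently with probability $\alpha\le1/2$.

When $\alpha$ and the smoothness of the histogram are known, we determine the minimax $\ell_1$ error up to absolute constants, for every $\epsilon>0$ and every $\kappa$ with $\ln(e\kappa)\le d/600$. In the poisoning term, a list acts as if $e^\epsilon$ were multiplied by $\ln(e\kappa)$, until a threshold set by the sample size. When neither parameter is known, $\kappa$ is fixed, and $N$ and $de^{-\epsilon}$ are large enough, the optimal overhead over an informed benchmark is $(de^{-\epsilon})^{1/(3\kappa-1)}$, up to a square-root logarithmic factor. The results are information-theoretic, and we do not give efficient analyzers.

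## 1 INTRODUCTION

Under local differential privacy (LDP), users randomize their values before reporting them. A shuffler hides who sent which report, so that a large local budget $\epsilon$ still yields a strong central guarantee [12]. Neither step stops a Byzantine user from sending a crafted message. For $\epsilon\le1$, a fraction $\alpha$ of such users can force an $\ell_1$ error of order $\min\{1,\alpha\sqrt d/\epsilon\}$ on a $d$-bin histogram, and protocols match this term up to logarithmic factors [1, 7, 8].

That limit concerns analyzers that commit to one answer. Wang et al. [19] defend smooth histograms with a protocol, MDR*, that first generates $\kappa$ candidates at different smoothing thresholds and then combines them. This raises a question: **how many candidates are needed for one of them to be accurate?** A short accurate list can later be narrowed with trusted side information [5]. Conversely, a lower bound for lists limits every rule that selects a candidate.

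There are two reasons to keep several candidates.

- **Unknown attack.** Even when $\alpha$ is known, the analyzer cannot tell which messages to discard.
- **Unknown parameters.** A rough observation may come from a rough histogram under a light attack, or from a smooth one under a heavy attack.

We quantify both for single-message protocols with a common pure LDP randomizer. Write $\tau=1-e^{-\epsilon}$. Our contributions are the following.

- We determine the optimal error of $\kappa$ candidates when $\alpha$ and the smoothness are known and $\ln(e\kappa)\le d/600$ (Theorems 1 and 2). Without a smoothness constraint, its order is
$$\min\left\{1,\ \frac1\tau\sqrt{\frac dN\Big(1+\frac d{e^\epsilon}\Big)}+\frac\alpha\tau\sqrt{1+\frac d{e^\epsilon J}}\right\},\qquad J=\min\Big\{\ln(e\kappa),\ \ln\Big(e+\frac{N\alpha^2}d\Big)\Big\}.\tag{1}$$
Lists therefore pass the single-answer limit. The gain stops once $\kappa$ reaches $N\alpha^2/d$, and does not resume before $\kappa$ is exponential in $d$.
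- We determine the exponent in the cost of knowing neither parameter (Theorems 3 and 4). Let $D=de^{-\epsilon}$ and $r=D^{1/(3\kappa-1)}$. If $r\ge10$ and $N$ is large enough, the optimal overhead over the benchmark of Section 5 lies between constant multiples of $r/(\kappa\sqrt{\ln D})$ and $\kappa r$.
- As the main tool, we prove a Sudakov-type inequality for the one-sided maximum of a centered sparse Bernoulli process (Lemma 1).

Section 2 defines the problem. Section 3 presents the attacks and the lower bound. Sections 4 and 5 treat known and unknown parameters. Section 6 discusses related work, and Section 7 concludes. The proofs are in the appendix.

## 2 PRELIMINARIES AND PROBLEM DEFINITION

**Table 1: Notations**

| Symbol | Description |
|---|---|
| $N,\ d,\ \kappa$ | numbers of users, bins and candidates |
| $\alpha$ | probability that a user is Byzantine, $0\le\alpha\le1/2$ |
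| $\epsilon,\ \tau$ | local privacy budget, and $\tau=1-e^{-\epsilon}$ |
| $\xi,\ L$ | smoothness $\xi>0$, and $L=\xi d^2$ |
| $f,\ u$ | true histogram and uniform histogram |
| $\Gamma$ | distribution of a Byzantine message |

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

### 2.1 Local Privacy and the Shuffle Model

A randomizer $R$ assigns a message distribution $R_x$ to each $x\in[d]$. It is $\epsilon$-LDP if $R_x(A)\le e^\epsilon R_{x'}(A)$ for all $x,x',A$. For $g\in\mathbb R^d$, write $Rg=\sum_xg(x)R_x$. The analyzer receives the multiset of messages.

We state all results in terms of the local budget. For a central guarantee $(\epsilon_c,\delta)$ with $\epsilon_c\le1$, amplification permits $e^\epsilon$ of order $\epsilon_c^2N/\ln(1/\delta)$ whenever this quantity is large [12].

**Optimized Unary Encoding (OUE)** [21] maps $x\in[k]$ to $k$ independent bits. Bit $x$ has mean $1/2$, and the others have mean $q=1/(e^\epsilon+1)$. It is $\epsilon$-LDP. Relative to $\mu=\mathrm{Bernoulli}(q)^k$, a histogram $g$ produces the density
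$$\frac{d\,Rg}{d\mu}(y)=1+\frac\tau{2q}\langle y-q\mathbf 1,g\rangle.\tag{2}$$

### 2.2 Smooth Histogram

A histogram is a probability vector. As in [19], it is **$\xi$-smooth** if $|f(x)-f(x+1)|\le\xi$ for all $x<d$. Taking $\xi=1$ removes the constraint.

*Coarsening to $k$ bins* means merging $[d]$ into $k$ intervals of lengths $\lfloor d/k\rfloor$ or $\lceil d/k\rceil$. An estimate is mapped back by spreading each interval's mass evenly. Within an interval, the entries of a $\xi$-smooth $f$ differ by at most $\xi d/k$. Coarsening therefore adds at most $L/k$ to the $\ell_1$ error, and adds nothing if $k=d$.

### 2.3 Problem Definition

A **$\kappa$-candidate protocol** $\Pi$ consists of an $\epsilon$-LDP randomizer shared by all users and an analyzer that outputs a list $\mathcal F$ of at most $\kappa$ vectors. Both may depend on a public coin. Honest users draw their values independently from $f$. We define
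$$\mathrm{Risk}(\Pi;\alpha,\xi)=\sup_{f\ \xi\text{-smooth}}\ \sup_{\text{attacks}}\ \mathbb E\min_{g\in\mathcal F}\|g-f\|_1 .$$

The shuffler in [19] also adds data-independent dummy messages. An analyzer can simulate these, so our lower bounds cover that design. Our protocols use no dummies.

## 3 THREAT MODEL

### 3.1 Attackers' Capabilities

Each user is Byzantine with probability $\alpha$, independently of everything else, and then sends one arbitrary message. Our upper bounds allow these users to collude and to see $f$, the coin and all honest messages.

Our lower bounds use only attacks of the form studied in [19], in which the coalition agrees on a distribution $\Gamma$ and samples from it independently. The risk is a worst case over pairs of a histogram and an attack, so $\Gamma$ may vary with $f$ and the coin.

### 3.2 Two Attacks

Let $\nu=Ru$. Every $R_x$ has a density with respect to $\nu$.

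**Envelope Attack (EA).** Suppose that histograms $f_m$ and proportions $\alpha_m>0$ satisfy
$$\int\max_m\Big[(1-\alpha_m)\frac{d\,Rf_m}{d\nu}\Big]d\nu\le1.\tag{3}$$
Add a constant to the integrand to obtain the density of a probability distribution $P$. Set $\Gamma_m=(P-(1-\alpha_m)Rf_m)/\alpha_m$. In every scenario $(f_m,\alpha_m,\Gamma_m)$, the messages are then i.i.d. from the same $P$.

**Clipping Attack (CA).** Let $1+X$ be the density of $Rf$, and let $\bar X$ be $X$ clipped to $[-\alpha/2,\alpha/2]$. Let $\Gamma$ have the nonnegative density
$$1-\frac{1-\alpha}{\alpha}(\bar X-\mathbb E_\nu\bar X).$$
With $V=X-\bar X$, the message distribution $P$ has density $1+(1-\alpha)(V-\mathbb E_\nu V)$. Hence
$$\chi^2(P\,\|\,\nu)\le\mathbb E_\nu\big(|X|-\alpha/2\big)_+^2.\tag{4}$$
Inequality (4) also holds for $\alpha=0$, when there is no attack.

EA hides a few histograms perfectly. CA hides exponentially many, but only from a finite sample.

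### 3.3 Trade-off between List Size and Error

For an integer $k\ge1$, define
$$J_k=\min\Big\{\ln(e\kappa),\ \ln\Big(e+\frac{N\alpha^2}k\Big)\Big\},\qquad \psi(k)=\frac1\tau\sqrt{\frac kN\Big(1+\frac k{e^\epsilon}\Big)}+\frac\alpha\tau\sqrt{1+\frac k{e^\epsilon J_k}}.$$
Let $k_0=\lceil600\ln(e\kappa)\rceil$ and
$$\Psi=\max_{k_0\le k\le d}\ \min\{1,\ L/k,\ \psi(k)\}.$$

**Theorem 1 (Lower Bound).** *If $d\ge k_0$, every $\kappa$-candidate protocol satisfies $\mathrm{Risk}(\Pi;\alpha,\xi)\gtrsim\Psi$.*

The proof is in Appendix A.2. The two terms of $J_k$ come from EA and CA, respectively. Since $\psi$ is increasing, $\Psi$ reduces to (1) when $\xi=1$.

## 4 PSP: AN OPTIMAL PROTOCOL FOR KNOWN PARAMETERS

### 4.1 Design Rationale

Byzantine users add messages but cannot erase honest ones. For a histogram $g$ to be plausible, $(1-\alpha)Rg$ must therefore lie below the observed distribution. If many distant histograms are plausible, their upper envelope must have mass at most one. The following lemma, proved in Appendix A.3, limits how many there can be.

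**Lemma 1 (One-sided Minoration).** *Let $y\sim\mathrm{Bernoulli}(q)^k$ with $0<q\le1/2$. If $M\ge2$ and $g_1,\dots,g_M\in\mathbb R^k$ have pairwise $\ell_1$ distances at least $\eta>0$, then*
$$\mathbb E\max_m\langle y-q\mathbf 1,g_m\rangle\gtrsim\eta\min\Big\{q,\sqrt{\frac{q\ln M}k}\Big\}.$$

The absence of an absolute value matters. For the negated unit vectors $g_m=-e_m$ with $M=k\ge1/q$, the left side is at most $q$, while its two-sided version is of order one.

Define
$$B(k,M)=\frac1\tau\sqrt{1+\frac k{e^\epsilon\ln M}}.$$
Take histograms $g_1,\dots,g_M$ as in Lemma 1, and let $R$ be OUE. Let $A_m$ be the set of messages on which $m$ is the first index maximizing the density (2). These sets partition $\{0,1\}^k$, and each is an intersection of $M-1$ halfspaces. Lemma 1 and $q\le e^{-\epsilon}$ give an absolute constant $c_1>0$ such that
$$\sum_m(Rg_m)(A_m)\ge1+\frac{c_1\eta}{B(k,M)}.\tag{5}$$
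In particular, the case $M=2$ gives
$$\|g-g'\|_1\lesssim B(k,2)\sup_{A\text{ halfspace}}|(Rg)(A)-(Rg')(A)|.\tag{6}$$

### 4.2 Plausible-Set Packing (PSP)

Let $\hat P$ be the empirical distribution of the messages. Let $\mathcal A_M$ be the class of intersections of at most $M$ halfspaces.

**Algorithm 1: PSP at resolution $k$**

1. Users coarsen their values to $k$ bins and apply OUE.
2. The analyzer lists a histogram $\hat g$ minimizing $\sup_{A\text{ halfspace}}|(Rg)(A)-\hat P(A)|$.
3. It sets $M=\min\{\kappa,\lfloor(e+N\alpha^2/k)^{1/4}\rfloor\}$. If $M=1$, it goes to step 6.
4. It forms the set $\mathcal C$ of histograms $g$ such that $(1-\alpha)(Rg)(A)\le\hat P(A)+\alpha/M$ for all $A\in\mathcal A_M$.
5. It adds to the list a maximal subset of $\mathcal C$ with pairwise $\ell_1$ distances at least $\eta=5\alpha B(k,M)/c_1$.
6. It maps the list back to $[d]$.

**Theorem 2 (Utility Guarantee).** *PSP outputs at most $\kappa$ candidates and has risk $\lesssim\psi(k)+(L/k)\mathbf 1\{k<d\}$. If $d\ge k_0$, then PSP at a suitable resolution, or a fixed list that ignores the messages, has risk $\lesssim\Psi$. Hence the minimax risk is $\asymp\Psi$ for $d\ge k_0$.*

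The proof is in Appendix A.4.

## 5 MRL: A PROTOCOL FOR UNKNOWN PARAMETERS

### 5.1 Benchmark

MDR* is given neither $\xi$ nor the actual value of $\alpha$. To measure what this costs, put $a=\alpha/\tau$ and $D=de^{-\epsilon}$, and define
$$\rho(\alpha,\xi)=a+\min\big\{a\sqrt D,\ a^{2/3}(Le^{-\epsilon})^{1/3}\big\}.$$

Suppose that $d\ge600$, $\alpha\ge\sqrt{d/N}$ and $\rho\le1$. Then $\rho$ has the order of $a$ plus the optimal risk of an informed one-candidate protocol. Indeed, for $\kappa=1$ we have $\psi(k)\asymp a+a\sqrt{ke^{-\epsilon}}$, and the second term meets $L/k$ at height $a^{2/3}(Le^{-\epsilon})^{1/3}$. The summand $a$ means that we never demand an error below $\alpha/\tau$.

### 5.2 Multi-Resolution List (MRL)

Let $r=D^{1/(3\kappa-1)}$ and $k_i=\lceil e^\epsilon r^{3i-1}\rceil$ for $i\in[\kappa]$, so that $k_\kappa=d$. Let $R^{(i)}$ be OUE on $k_i$ bins.

**Algorithm 2: MRL**

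1. Each user draws $i\in[\kappa]$ uniformly, coarsens to $k_i$ bins, and sends $i$ together with the output of $R^{(i)}$.
2. For each $i$, the analyzer finds a histogram $g$ minimizing $\sup_{A\text{ halfspace}}|(R^{(i)}g)(A)-\kappa\hat P(\{i\}\times A)|$.
3. It maps these $\kappa$ histograms back to $[d]$.

The tag $i$ is independent of the user's value, so this randomizer is $\epsilon$-LDP. The protocol uses neither $\alpha$ nor $\xi$.

**Theorem 3 (Adaptive Guarantee).** *Let $r\ge10$. For all $\xi>0$ and $\sqrt{d/N}\le\alpha\le1/2$,*
$$\mathrm{Risk}(\mathrm{MRL};\alpha,\xi)\lesssim\kappa r\,\rho(\alpha,\xi).$$

**Theorem 4 (Cost of Adaptation).** *Let $r\ge10$. For every $N$ and every $\kappa$-candidate protocol $\Pi$, there are $\xi>0$ and $\tau/(\kappa D^{5/4})\le\alpha\le1/10$ such that $\rho(\alpha,\xi)\le1$ and*
$$\mathrm{Risk}(\Pi;\alpha,\xi)\gtrsim\frac r{\kappa\sqrt{\ln D}}\,\rho(\alpha,\xi).$$

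The proofs are in Appendices A.5 and A.6. When $N\ge\kappa^2dD^{5/2}/\tau^2$, the instances of Theorem 4 lie in the range of Theorem 3. In that regime, and for large $D$, we obtain three consequences.

- The optimal overheads of one, two and three candidates are $D^{1/2}$, $D^{1/5}$ and $D^{1/8}$, up to a factor $O(\sqrt{\ln D})$.
- For $\kappa=1$, MRL ignores smoothness entirely. No uninformed one-answer defense in our model, including MDR*, improves its worst-case overhead by more than a factor $O(\sqrt{\ln D})$.
- An overhead polylogarithmic in $D$ requires $\Omega(\ln D/\ln\ln D)$ candidates, and this order suffices.

## 6 RELATED WORK

Cheu, Smith and Ullman [7] showed that local privacy amplifies poisoning. Acharya, Sun and Zhang [1] removed a logarithmic loss from the lower bound, for a stronger attacker who replaces messages. Chhor and Sentenac [8] treated added messages for $\epsilon\le1$, with an efficient estimator that is optimal up to $\sqrt{\ln(1/\alpha)}$. Formula (1) agrees with their rate at $\kappa=1$, and with the attack-free rate of Ye and Barg [23] at $\alpha=0$. Recent defenses use verification and consistency checks [17] or new shuffle protocols [13, 20]. To our knowledge, the accuracy of lists has not been studied in this literature.

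List-decodable learning originates in [2, 5]. The closest work is that of Chen, Compton, Kane and Li [6], who determine how list size trades against accuracy for Gaussian means with at most half inliers. PSP follows their outline: pack the plausible parameters, partition by largest density, and invoke a Sudakov inequality. EA adapts the envelope argument of [6, 11]. In our problem, the message distribution is designed under a privacy constraint. The lower bound must therefore cover every randomizer, and the upper bound involves a skewed, non-Gaussian process. We also determine the dependence on sample size. A logarithm of the same form as $\ln(e+N\alpha^2/k)$ appears in regression with contaminated responses [10].

Liu and Gao [14] proved that a single pointwise density estimator cannot adapt to both smoothness and arbitrary contamination of unknown proportion. Theorem 4 extends their idea of competing explanations to $\kappa+1$ nested ones under local privacy, and Theorem 3 matches the resulting exponent. Our minimum-distance steps follow Yatracos [22].

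Bernoulli minoration and chopping maps are due to Talagrand; see [3, 18]. Related results for selector processes include the decomposition theorem for two-sided suprema in [18] and the minoration of Pham [16]. We prove the one-sided centered form that we need directly. The proof replaces the usual symmetric contraction step by a comparison in the style of Lorentz [15].

## 7 CONCLUSION

For shuffled messages from a common LDP randomizer, candidates help in two ways. With known parameters, they reduce the dimension-dependent poisoning error by a factor $\sqrt{\ln(e\kappa)}$, until the sample size intervenes. With unknown parameters and enough users, each additional candidate lowers the exponent of a polynomial overhead. Efficient analyzers, the remaining factor between Theorems 3 and 4, and multi-message protocols are left open.

## REFERENCES

[1] J. Acharya, Z. Sun, H. Zhang. Robust Testing and Estimation under Manipulation Attacks. ICML 2021.

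[2] M.-F. Balcan, A. Blum, S. Vempala. A Discriminative Framework for Clustering via Similarity Functions. STOC 2008.

[3] W. Bednorz, R. Latała. On the Boundedness of Bernoulli Processes. Annals of Mathematics, 2014.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis Dimension. JACM, 1989.

[5] M. Charikar, J. Steinhardt, G. Valiant. Learning from Untrusted Data. STOC 2017.

[6] Z. Chen, S. Compton, D. Kane, J. Li. High-Accuracy List-Decodable Mean Estimation. arXiv:2511.17822.

[7] A. Cheu, A. Smith, J. Ullman. Manipulation Attacks in Local Differential Privacy. IEEE S&P 2021.

[8] J. Chhor, F. Sentenac. Robust Estimation of Discrete Distributions under Local Differential Privacy. ALT 2023.

[9] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.

[10] I. Diakonikolas, C. Gao, D. Kane, A. Pensia, D. Xie. Robust Regression with Adaptive Contamination in Response: Optimal Rates and Computational Barriers. arXiv:2604.04228.

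[11] I. Diakonikolas, D. Kane, A. Stewart. List-Decodable Robust Mean Estimation and Learning Mixtures of Spherical Gaussians. STOC 2018.

[12] V. Feldman, A. McMillan, K. Talwar. Hiding Among the Clones: A Simple and Nearly Optimal Analysis of Privacy Amplification by Shuffling. FOCS 2021.

[13] X. Li et al. Robust Single-message Shuffle Differential Privacy Protocol for Accurate Distribution Estimation. arXiv:2603.05073.

[14] H. Liu, C. Gao. Density Estimation with Contaminated Data: Minimax Rates and Theory of Adaptation. arXiv:1712.07801.

[15] G. G. Lorentz. An Inequality for Rearrangements. American Mathematical Monthly, 1953.

[16] H. T. Pham. A Sharp Version of Talagrand's Selector Process Conjecture, with Applications to Rounding Fractional Covers and Bernoulli Sudakov Minoration. arXiv:2412.03540.

[17] H. Sun, J. Imola, X. He. Robust, Lightweight Locally Differentially Private Histogram Estimation and the Role of Dropout Attacks. arXiv:2611.24623.

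[18] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.

[19] L. Wang, Q. Ye, H. Hu, K. Huang, X. Meng. Byzantine-robust Histogram Estimation in the Shuffle Model. Manuscript, 2023.

[20] S. Wang et al. Defense against Poisoning Attacks under Shuffle-DP. arXiv:2605.00625.

[21] T. Wang, J. Blocki, N. Li, S. Jha. Locally Differentially Private Protocols for Frequency Estimation. USENIX Security 2017.

[22] Y. Yatracos. Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy. Annals of Statistics, 1985.

[23] M. Ye, A. Barg. Optimal Schemes for Discrete Distribution Estimation under Locally Differential Privacy. IEEE Transactions on Information Theory, 2018.

## A APPENDIX

### A.1 Standard Tools

Throughout, a random $\sigma$ is a vector of independent uniform signs.

**Bernoulli minoration** [18, Chapter 6]. If $\|t_m\|_\infty\le h$ and $\|t_m-t_{m'}\|_2\ge\Delta$ for all distinct $m,m'\in[M]$, then
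$$\mathbb E\max_m\langle\sigma,t_m\rangle\gtrsim\min\{\Delta\sqrt{\ln M},\ \Delta^2/h\}.$$

**Uniform convergence** [4, 9]. Intersections of at most $M$ halfspaces in $\mathbb R^k$ have VC dimension $O(kM\ln(2M))$. For a class of VC dimension $V\ge1$ and $N$ i.i.d. samples, the expected largest gap between empirical and true probabilities is $O(\sqrt{V/N})$.

**Fano's inequality.** If an event about $(\sigma,Y)$ has probability at most $p<1$ under the product of the marginals, then its probability is at most $(I(\sigma;Y)+\ln2)/\ln(1/p)$.

**Sign sums.** If $S=\langle\sigma,\beta\rangle$ and $\|\beta\|_2\le v$, then $\Pr(|S|>t)\le2e^{-t^2/(2v^2)}$. Integrating gives, for $t\ge0$,
$$\mathbb E(|S|-t)_+^2\le4v^2e^{-t^2/(2v^2)}.\tag{7}$$
The maximum of $M$ such sums has expectation at most $v\sqrt{2\ln M}$.

### A.2 Proof of Theorem 1

For an integer $2\le w\le d$, take $s=\lfloor d/w\rfloor$ consecutive blocks of $w$ bins. Let $\varphi_j$ equal $d^{-1}\sin(\pi(2t-1)/w)$ at the $t$-th bin of block $j$, and zero elsewhere. Put $H_\sigma=\sum_j\sigma_j\varphi_j$.

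**Lemma 2.** *(a) The values of $\varphi_j$ on its block are symmetric about zero, and $\|\varphi_j\|_1\ge1/(4s)$. Moreover, $|H_\sigma|\le1/d$, and adjacent entries of $H_\sigma$ differ by at most $2\pi/(wd)$.*

*(b) For any $\epsilon$-LDP randomizer, the densities $\beta_j=d(R\varphi_j)/d\nu$ satisfy, $\nu$-almost everywhere,*
$$\sum_j|\beta_j|\le\tau,\qquad\sum_j\beta_j^2\le\tau^2\min\{1,e^\epsilon w/d\}.$$

*Proof.* (a) Replacing $t$ by $w+1-t$ negates the sine. The squared sines sum to at least $w/2$, so $\|\varphi_j\|_1\ge w/(2d)\ge1/(4s)$. The sine is 1-Lipschitz, and its values at the two ends of a block have magnitude at most $\pi/w$. This gives the bound on adjacent differences.

(b) Fix a message $y$ and let $p(x)=(dR_x/d\nu)(y)$. The average of $p$ is one, so LDP gives $e^{-\epsilon}\le\min p\le1$. Thus $\tilde p=p-\min p$ has average at most $\tau$ and takes values in $[0,e^\epsilon-1]$. Since $\varphi_j$ sums to zero, $\beta_j(y)=\langle\varphi_j,\tilde p\rangle$. Therefore $\sum_j|\beta_j|\le\tau$ and $\max_j|\beta_j|\le\tau\min\{1,e^\epsilon w/d\}$. Multiplying these two bounds finishes the proof. □

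**The hard family.** Fix $k_0\le k\le d$ and set $w=\lceil2d/k\rceil\le3d/k$. Then $s\ge k/6\ge100\ln(e\kappa)$. For
$$0<\eta\le\min\{1,L/(\pi k)\},$$
each $f_\sigma=u+\eta H_\sigma$ is a $\xi$-smooth histogram. The density of $Rf_\sigma$ is $1+X_\sigma$, where $X_\sigma=\eta\langle\sigma,\beta\rangle$. By Lemma 2,
$$|X_\sigma|\le\eta\tau,\qquad\|\beta\|_2\le v:=\tau\sqrt{\min\{1,3e^\epsilon/k\}}.$$

Sign vectors at Hamming distance at least $s/4$ give histograms at distance at least $\eta/8$. By Hoeffding's inequality, a Hamming ball of radius $s/4$ has measure at most $e^{-s/8}$. Hence a fixed list contains a vector at distance less than $\eta/16$ from a random $f_\sigma$ with probability at most $\kappa e^{-s/8}\le e^{-s/10}$.

The priors below do not depend on the public coin. It therefore suffices to bound the Bayes risk for each value of the coin.

**Using CA.** Draw $\sigma$ uniformly and apply CA to $f_\sigma$. By (4) and $\mathrm{KL}\le\chi^2$, the mutual information between $\sigma$ and the messages satisfies
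$$I\le N\,\mathbb E_\nu\mathbb E_\sigma(|X_\sigma|-\alpha/2)_+^2.$$
If $I\le s/25$, Fano's inequality bounds the probability of error below $\eta/16$ by $(s/25+\ln2)/(s/10)<1/2$. The risk is then at least $\eta/32$. With $K=e+N\alpha^2/k$, each of the following conditions ensures $I\le s/25$.

1. $\eta v\le\sqrt{s/(25N)}$. Here we use $I\le N\eta^2v^2$.
2. $\eta\le\alpha/(2\tau)$. Here $I=0$.
3. $\eta v\le\alpha/\sqrt{600\ln K}$. Here (7) gives $I\le N\alpha^2/(150K)\le k/150\le s/25$.

**Using EA.** The fourth condition is
$$\eta v\sqrt{2\ln(2\kappa)}\le\alpha/4.$$
Draw $\sigma^1,\dots,\sigma^{2\kappa}$ independently, and choose the true sign vector uniformly among them. The quantity $\mathbb E_\nu\max_mX_{\sigma^m}$ is nonnegative and has expectation at most $\alpha/4$. With probability at least $3/4$ it is at most $\alpha$, and then (3) holds with every $\alpha_m=\alpha$.

With probability at least $1-2\kappa^2e^{-s/8}\ge3/4$, the $2\kappa$ histograms are pairwise at least $\eta/8$ apart. On both events, EA makes the list independent of which one is true, and the list misses at least half of them by $\eta/16$ or more. The risk is at least $\eta/64$.

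Any one of the four conditions suffices, and the largest of the four thresholds for $\eta$ is $\gtrsim\psi(k)$. The risk is therefore $\gtrsim\min\{1,L/k,\psi(k)\}$. Maximizing over $k$ proves the theorem. □

### A.3 Proof of Lemma 1

Let $W$ denote the expectation in the lemma. A common translation of the $g_m$ leaves $W$ unchanged, so assume that their entries are nonnegative. Set
$$J=12\ln M,\qquad h=\eta\min\Big\{\frac q{2J},\sqrt{\frac q{4kJ}}\Big\}.$$
It suffices to show that $W\gtrsim hJ$.

**Step 1: Chopping does not increase the expected maximum.** For $l\ge1$, let $T_l(t)=\min\{h,(t-(l-1)h)_+\}$. These functions are nondecreasing and sum to $t$ for $t\ge0$. Only finitely many are needed. Put $g'_m(i,l)=T_l(g_m(i))$, and let $y'$ have independent $\mathrm{Bernoulli}(q)$ entries indexed by $(i,l)$. We claim that
$$\mathbb E\max_m\langle y'-q\mathbf 1,g'_m\rangle\le W.\tag{8}$$

We replace one coordinate $i$ at a time, conditioning on the variables of all other coordinates. The maximum then has the form
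$$F(z)=\max_m\Big\{b_m+\sum_l(z_l-q)T_l(g_m(i))\Big\},$$
where $z$ is a binary vector and the $b_m$ are constants. We first show that
$$F(z)+F(z')\le F(z\vee z')+F(z\wedge z').\tag{9}$$
Let $m$ and $m'$ attain $F(z)$ and $F(z')$. By symmetry, assume $g_m(i)\ge g_{m'}(i)$. Using $m$ at $z\vee z'$ and $m'$ at $z\wedge z'$ changes the total by
$$\sum_l(z'_l-z_l)_+\big[T_l(g_m(i))-T_l(g_{m'}(i))\big]\ge0,$$
which proves (9).

Write $z_{\le l}$ for $z$ with all entries after position $l$ set to zero. By (9),
$$F(z_{\le l})-F(z_{\le l-1})\le z_l\big[F(\mathbf 1_{\le l})-F(\mathbf 1_{\le l-1})\big].$$
Summing over $l$ and taking expectations gives $\mathbb EF(z)\le(1-q)F(\mathbf 0)+qF(\mathbf 1)$. The right side is the expectation when every $z_l$ equals the original bit $y_i$. This proves (8).

**Step 2: The chopped vectors are separated.** Fix $m\ne m'$. Let $v=g'_m-g'_{m'}$ and $S=\|g_m-g_{m'}\|_1\ge\eta$. Then $\|v\|_\infty\le h$ and $\|v\|_1=S$, and $v$ has at most $S/h+2k$ nonzero entries. By Cauchy–Schwarz and the choice of $h$,
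$$\|v\|_2^2\ge\frac{S^2}{S/h+2k}\ge\min\Big\{\frac{\eta h}2,\frac{\eta^2}{4k}\Big\}\ge\frac{Jh^2}q.$$

**Step 3: Separation survives subsampling.** Write $y'=\delta(1+\sigma)/2$ entrywise, where $\delta$ has independent $\mathrm{Bernoulli}(2q)$ entries and is independent of $\sigma$. Below, $\delta v$ denotes the entrywise product.

The variable $\|\delta v\|_2^2/h^2$ is a sum of independent $[0,1]$-valued variables with total mean at least $2J$. By the Chernoff bound, it falls below $J$ with probability at most $e^{-J/4}=M^{-3}$. By a union bound, with probability at least $3/4$ the vectors $t_m=\delta(g'_m-g'_1)$ have pairwise $\ell_2$ distances at least $h\sqrt J$. They always satisfy $\|t_m\|_\infty\le h$.

**Step 4: Controlling the offsets.** Write
$$X_m=\langle y'-q\mathbf 1,g'_m-g'_1\rangle=\tfrac12\langle\sigma,t_m\rangle+o_m,\qquad o_m=\mathbb E[X_m\mid\delta].$$
Since $X_1=0$, we have $\max_mX_m\ge0$. By (8), its expectation is at most $W$. Each $X_m$ is centered, so Jensen's inequality gives
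$$\mathbb E(o_m)_-\le\mathbb E(X_m)_-=\mathbb E(X_m)_+\le W.$$
Thus $\Pr(o_m<-8W)\le1/8$. Also $o_1=0$. By Markov's inequality, with probability at least $3/4$ the set $G=\{m:o_m\ge-8W\}$ has size at least $(M+1)/2\ge\sqrt M$.

This event and the event of Step 3 depend only on $\delta$, and both hold with probability at least $1/2$. When they do, Bernoulli minoration on $G$ gives
$$\mathbb E_\sigma\max_mX_m\ge chJ-8W$$
for an absolute $c>0$. The maximum is always nonnegative, so $W\ge\frac12(chJ-8W)$. Hence $W\ge chJ/10$. □

### A.4 Proof of Theorem 2

**A fixed resolution.** In this part, $f$ denotes the coarsened histogram. Let $\hat H$ be the measure that gives mass $1/N$ to each honest message. Then $\hat H\le\hat P$ and $\mathbb E\hat H=(1-\alpha)Rf$.

Let $Z_0$ and $Z$ be the suprema of $|\hat H(A)-(1-\alpha)(Rf)(A)|$ over halfspaces and over $\mathcal A_M$, respectively. Replacing each Byzantine message by a symbol outside all these sets produces an i.i.d. sample. Therefore
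$$\mathbb EZ_0\lesssim\sqrt{k/N},\qquad\mathbb EZ\lesssim\sqrt{kM\ln(2M)/N}.$$
The whole cube is a halfspace, so $\hat P-\hat H$ has mass at most $\alpha+Z_0$. Thus $|\hat P(A)-(Rf)(A)|\le\alpha+2Z_0$ for every halfspace. By the choice of $\hat g$ and (6),
$$\|\hat g-f\|_1\lesssim(\alpha+Z_0)B(k,2).\tag{10}$$
If $M=1$, then $J_k\le\ln16$, and the expectation of (10) is $\lesssim\psi(k)$.

Now let $M\ge2$, so that $\alpha>0$ and $\ln M\gtrsim J_k$. Suppose that step 5 could select $M$ points. Summing their constraints over the partition in (5) would give $(1-\alpha)(1+5\alpha)\le1+\alpha$. This is false for $0<\alpha\le1/2$. The list, including $\hat g$, thus has at most $M\le\kappa$ entries.

If $Z\le\alpha/M$, then $f\in\mathcal C$, and maximality places a candidate within $\eta$ of $f$. Otherwise $\alpha<MZ$, and (10) is $\lesssim MZ\,B(k,2)$. The expected error is therefore
$$\lesssim\alpha B(k,M)+M^{3/2}\sqrt{\ln M}\,\sqrt{k/N}\,B(k,2).$$
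The choice of $M$ gives $\sqrt{k/N}\le\sqrt2\,\alpha/M^2$. Also $B(k,2)\lesssim\sqrt{\ln M}\,B(k,M)$. Since $\ln M\lesssim\sqrt M$, the whole expression is $\lesssim\alpha B(k,M)\lesssim\psi(k)$. Adding the coarsening error proves the first claim.

**A fixed list.** Now let $f$ be the original histogram. We show that risk $\lesssim\min\{1,L/k_0\}$ is achievable without messages. Since $|f(x)-1/d|\le\xi d$, the single candidate $u$ has error at most $\min\{2,L\}$. This suffices if $\ln\kappa<3$ or $L\ge k_0$.

Otherwise, let $s=\lfloor(\ln\kappa)/3\rfloor\asymp k_0$ and split $[d]$ into $s$ nearly equal intervals. Approximate $f$ on each interval by its first entry there, rounded down to the grid $1/d+(\xi d/s)\mathbb Z$. The $\ell_1$ error is at most $2L/s$. The first rounded value has at most $2s+1$ possibilities, and each later one has at most five given its predecessor. At most $(2s+1)5^{s-1}\le e^{3s}\le\kappa$ vectors arise, and we list them all.

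**Choosing the resolution.** If $\psi(k_0)\ge\min\{1,L/k_0\}$, the fixed list has risk $\lesssim\Psi$. Otherwise, take the largest $k\in[k_0,d]$ with $\psi(k)<\min\{1,L/k\}$. Then $\psi(k)\le\Psi$, which suffices if $k=d$.

If $k<d$, maximality gives $\Psi\ge\min\{1,L/(k+1)\}$. Either $\Psi=1$ and $u$ suffices, or $L/k\le2\Psi$ and PSP at resolution $k$ suffices. □

### A.5 Proof of Theorem 3

Let $\hat\alpha$ be the realized fraction of Byzantine users, and let $f^{(i)}$ be $f$ coarsened to $k_i$ bins. Let $Z_i$ be the largest deviation of $\hat H(\{i\}\times A)$ from its mean, over halfspaces $A$. Then
$$|\kappa\hat P(\{i\}\times A)-(R^{(i)}f^{(i)})(A)|\le\kappa Z_i+\kappa\hat\alpha+\alpha.$$
Here $\mathbb E\hat\alpha=\alpha$ and $\mathbb EZ_i\lesssim\sqrt{d/N}\le\alpha$.

Put $t_i=r^{(3i-1)/2}$ and $z=(Le^{-\epsilon}/a)^{1/3}$. Then $t_1=r$, $t_\kappa=\sqrt D$ and $\rho=a(1+\min\{z,\sqrt D\})$. By (6) and the coarsening bound, candidate $i$ has expected error
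$$\lesssim\kappa a\,t_i+a\,\frac{z^3}{t_i^2}\,\mathbf 1\{i<\kappa\}.$$
Choose the smallest $i$ with $z\le t_i\sqrt r$, or $i=\kappa$ if there is none.

- If $i<\kappa$, then $z\le\sqrt D$, and the second term is at most $arz\le r\rho$.
- If $i=1$, the first term is $\kappa ar\le\kappa r\rho$.
- If $i>1$, then $z>t_{i-1}\sqrt r=t_i/r$. Thus $t_i\le r\min\{z,\sqrt D\}$, and the first term is again at most $\kappa r\rho$. □

### A.6 Proof of Theorem 4

We construct $\kappa+1$ well-separated histograms that explain the same message distribution, each with its own small benchmark.

Let $\lambda=16\sqrt{\ln D}$ and $b=1/(\kappa\lambda)$. Since $D\ge100$, we have $\lambda\ge32$. For $i\in[\kappa]$, set
$$w_i=\lceil2r^{3(\kappa-i)}\rceil\le3r^{3(\kappa-i)}\le d.$$
Let $H_i$ be the function of Lemma 2 with width $w_i$, with all signs independent. For $j=0,\dots,\kappa$, define
$$f_j=u+b\sum_{i\le j}H_i,\qquad\alpha_j=\lambda b\tau\,r^{-(3j+2)/2},\qquad\xi_j=\frac{2\pi b}d\,r^{-3(\kappa-j)}.$$

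**Parameters.** Since $\kappa b\le1$, each $f_j$ is a histogram. Summing the adjacent differences in Lemma 2(a) shows that it is $\xi_j$-smooth. The proportions decrease from $\alpha_0=\tau/(\kappa r)\le1/10$ to $\alpha_\kappa\ge\tau/(\kappa D^{5/4})$. Moreover, $\xi_jd^2e^{-\epsilon}=2\pi b\,r^{3j-1}$, so
$$\rho(\alpha_j,\xi_j)\le\frac{\lambda b}r+\frac{\lambda^{2/3}(2\pi)^{1/3}b}r\le\frac{2\lambda b}r\le1.\tag{11}$$

**Separation.** For $j<l$, write $f_l-f_j=b(H_l+g)$ with $g=\sum_{j<i<l}H_i$. Adjacent entries of $g$ differ by at most $(2\pi/d)r^{-3(\kappa-l+1)}$. On each block of $H_l$, the function $g$ is therefore within $6\pi/(dr^3)$ of a constant. By symmetry of its values, adding a constant cannot reduce the $\ell_1$ norm of $H_l$ on a block. For every choice of signs,
$$\|f_l-f_j\|_1\ge b\Big(\frac14-\frac{6\pi}{r^3}\Big)\ge\frac b5.\tag{12}$$

**A common envelope.** Fix the public coin and let $Y_j=d(Rf_j)/d\nu$. Lemma 2(b) gives $Y_j\ge1-\kappa b\tau\ge1/2$. For $j<\kappa$ and a fixed message, $Y_j-Y_\kappa$ is a sign sum whose squared coefficients total at most
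$$b^2\tau^2\sum_{i>j}\frac{w_i}D\le4b^2\tau^2r^{-(3j+2)}=\frac{4\alpha_j^2}{\lambda^2}.$$
Since $\alpha_\kappa\le\alpha_j/2$,
$$\begin{aligned}(1-\alpha_j)Y_j-(1-\alpha_\kappa)Y_\kappa&=(1-\alpha_\kappa)(Y_j-Y_\kappa)-(\alpha_j-\alpha_\kappa)Y_j\\&\le|Y_j-Y_\kappa|-\alpha_j/4.\end{aligned}$$
The integral in (3) is thus at most $1-\alpha_\kappa+U$, where
$$U=\sum_{j<\kappa}\mathbb E_\nu\big(|Y_j-Y_\kappa|-\alpha_j/4\big)_+.$$
Averaging over the signs, (7) and Cauchy–Schwarz give
$$\mathbb EU\le\sum_{j<\kappa}\frac{4\alpha_j}\lambda e^{-\lambda^2/256}\le\frac{8\alpha_0}{\lambda D}\le\frac{\alpha_\kappa}4.$$
The last step uses $\alpha_\kappa/\alpha_0=r^{-3\kappa/2}\ge1/D$. By Markov's inequality, (3) holds with probability at least $3/4$ over the signs, for every coin. We can therefore fix the signs so that it holds with probability at least $3/4$ over the coin.

**Conclusion.** For those coins, EA gives all $\kappa+1$ scenarios the same message distribution. By (12), every list of $\kappa$ vectors is at distance at least $b/10$ from some $f_j$. Hence
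$$\sum_{j=0}^\kappa\mathrm{Risk}(\Pi;\alpha_j,\xi_j)\ge\frac{3b}{40}.$$
Some $j$ has risk at least $3b/(40(\kappa+1))$. By (11), this is $\gtrsim r\,\rho(\alpha_j,\xi_j)/(\kappa\sqrt{\ln D})$. □
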